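# How Fast Does DessiLBI Converge? Sharp Global Rates along Inverse Scale Space Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subnetworks of an over-parameterized model can be found during training by following an inverse scale space path. DessiLBI discretizes such a path and is known to converge under a Kurdyka–Łojasiewicz (KL) assumption. Its known rate, however, controls only the length of its steps, which can vanish far from every critical point. We determine the rate for the gradient of the empirical loss itself. In the worst case, DessiLBI needs $\Theta(\epsilon^{-4})$ iterations to bring the gradient norm below $\epsilon$ with exact gradients, and $\Theta(\epsilon^{-8})$ with stochastic gradients. These are the squares of the complexities of gradient descent and SGD. Our upper and lower bounds also match in every hyperparameter, up to absolute constants. The upper bounds need neither the KL property nor bounded level sets, and they extend to momentum and to the unsplit linearized Bregman iteration. We also find the exact step size threshold for global convergence, and prove convergence for smooth deep networks without a global Lipschitz constant.

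## 1 Introduction

Large networks are easier to train, while small ones are cheaper to deploy. Inverse scale space methods try to obtain both advantages in one run, by admitting parameters to the model in order of importance. In DessiLBI (Fu et al., 2020; 2023), dense weights $W$ follow gradient descent, and a coupled parameter $\Gamma$ follows a sparse mirror descent.

The main theorem of Fu et al. (2020) states that the full-gradient iteration converges to a critical point from every initialization. It assumes a globally Lipschitz gradient, bounded level sets and the KL property. Its proof also gives an $O(1/K)$ bound on the mean squared step.

Short steps do not certify stationarity for this algorithm. Take the loss $\frac12(W-1)^2$, coupling parameter $\nu$, $W_0=\nu/(1+\nu)$ and $\Gamma_0=0$. Neither parameter moves until a dual variable reaches its threshold, although the gradient is nonzero. Such pauses are what makes the path sparse. This raises a question: *how much optimization time can the sparse path cost?*

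We answer it up to absolute constants. The cost is governed by one scale $\tau$, determined by the penalty and the coupling. Above this scale DessiLBI has the complexity of gradient descent. Below it, each factor $\epsilon^{-2}$ in the classical bounds becomes $\tau^2\epsilon^{-4}$.

**Contributions.** (1) We strengthen the global convergence theorem with an explicit, dimension-free bound on the gradients along the whole path, under weaker assumptions (Theorem 1). (2) We find the exact threshold for constant step sizes, which corrects the published range (Proposition 1). (3) We prove gradient rates for mini-batch DessiLBI, for its momentum variant, and for the stochastic iteration without splitting (Theorem 2). (4) We prove matching deterministic and stochastic lower bounds for every group Lasso with at least five groups (Theorem 3).

## 2 Preliminaries and Related Work

**Linearized Bregman Iteration (LBI)** originates in imaging and compressed sensing (Osher et al., 2005; Yin et al., 2008). Its split form is due to Huang et al. (2016). For nonconvex losses, Benning et al. (2021) proved convergence under the KL property, and Zhang et al. (2022) extended this to relatively smooth losses. The analysis of Fu et al. follows Benning et al.

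With stochastic gradients, Bungert et al. (2022) proved a loss decay estimate, and convergence for strongly convex losses. Lunk et al. (2026) analyze a multilevel variant under a Bregman Polyak–Łojasiewicz inequality, with exact gradients in the full updates. That inequality excludes pauses at non-optimal points. To our knowledge, no rate for the gradient norm of LBI or DessiLBI was known for general smooth nonconvex losses.

**Mirror Descent.** Zhang and He (2018) and Fatkhullin and He (2024) obtain SGD-type rates for Bregman measures of stationarity. Converting these into gradient bounds requires a smooth mirror map, and the map of LBI is not differentiable. Chen et al. (2024) show that Bregman measures can be small near nonstationary points.

**Complexity of Finding Stationary Points.** Gradient descent needs $O(\epsilon^{-2})$ iterations and SGD needs $O(\epsilon^{-4})$ (Ghadimi and Lan, 2013). Both orders are optimal (Carmon et al., 2020; Arjevani et al., 2023). Our stochastic lower bound borrows from Drori and Shamir (2020) the idea of letting noise restore the loss removed by descent. We implement it in fixed dimension with a flashing ratchet, a device from statistical physics (Reimann, 2002).

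## 3 Methodology

Let $\mathcal L:\mathbb R^n\to\mathbb R$ be the empirical loss and $\Omega$ a convex penalty. The main example is the group Lasso $\Omega(\Gamma)=\lambda\sum_g\|\Gamma^g\|$ over a partition into $n_g$ groups. Its Lipschitz constant is $R=\lambda\sqrt{n_g}$. For $\kappa,\nu>0$ and $P=(W,\Gamma)$, set
$$\bar{\mathcal L}(P)=\mathcal L(W)+\frac1{2\nu}\|W-\Gamma\|^2,\qquad \Delta=\bar{\mathcal L}(P_0)-\inf\mathcal L .$$

**The Iteration.** Write $\eta_k=\kappa\alpha_k$ for the effective step and $U_k=\kappa V_k$ for the scaled dual variable. From any $(W_0,U_0)$, DessiLBI is
$$W_{k+1}=W_k-\eta_k\big(\nabla_W\bar{\mathcal L}(P_k)+\xi_k\big),\quad U_{k+1}=U_k-\eta_k\nabla_\Gamma\bar{\mathcal L}(P_k),\quad \Gamma_k=\mathrm{Prox}_{\kappa\Omega}(U_k).\tag{1}$$
Here $\xi_k$ is the mini-batch error, which is zero for exact gradients. This is the form analyzed by Fu et al.; for the group Lasso it gives $\Gamma_k=\kappa\,\mathrm{Prox}_\Omega(V_k)$. We write
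$$h_k=U_k-\Gamma_k=\kappa g_k,\qquad g_k\in\partial\Omega(\Gamma_k).$$

**Step Sizes.** Suppose $\nabla\mathcal L$ is $L$-Lipschitz. Then $\nabla\bar{\mathcal L}$ is $\Lambda$-Lipschitz, where
$$\Lambda=\frac L2+\frac1\nu+\sqrt{\frac{L^2}4+\frac1{\nu^2}}\quad\text{is the largest eigenvalue of}\quad \mathbf H=\begin{pmatrix}L+\nu^{-1}&-\nu^{-1}\\-\nu^{-1}&\nu^{-1}\end{pmatrix}.$$
Note that $\max\{L+1/\nu,\,2/\nu\}<\Lambda\le L+2/\nu$. For exact gradients we consider two rules. Both ensure $\eta_k\le\nu$ and
$$\bar{\mathcal L}(P_{k+1})\le\bar{\mathcal L}(P_k)+\langle\nabla\bar{\mathcal L}(P_k),P_{k+1}-P_k\rangle+\frac{1-\rho}{\eta_k}\|P_{k+1}-P_k\|^2 .\tag{2}$$

- **(C) Constant steps.** $\nabla\mathcal L$ is $L$-Lipschitz, $\eta_k=\eta\in(0,2/\Lambda)$, and $\rho=1-\eta\Lambda/2$.
- **(B) Backtracking.** $\eta_k$ is the largest of $\nu,\nu/2,\nu/4,\dots$ for which (2) holds with $\rho=1/2$.

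**A Lyapunov Function that Decreases during Pauses.** Define
$$\psi_\tau(t)=\frac{t^4}{t^2+\tau^2},\qquad \chi_\tau(z)=\frac{\|z\|^2z}{\|z\|^2+\tau^2},\qquad \tau_0=\frac{\kappa R}{\nu},\quad \tau_1=\kappa RL,\quad\tau_*=\min\{\tau_0,\tau_1\}.$$
The function $\psi_\tau$ is increasing on $[0,\infty)$, and $1/\psi_\tau(\epsilon)=\epsilon^{-2}+\tau^2\epsilon^{-4}$.

During a pause, $\bar{\mathcal L}$ is constant while $h_k$ moves in the direction $z_k=(W_k-\Gamma_k)/\nu$. We record this progress in
$$E_k=\bar{\mathcal L}(P_k)-\inf\mathcal L-\frac\rho{18}\langle h_k,\chi_{\tau_0}(z_k)\rangle .\tag{3}$$
Adding a cross term to a degenerate energy is familiar from hypocoercivity (Villani, 2009). The particular nonlinearity $\chi_\tau$ keeps $E_k$ comparable to the loss and produces the sharp exponent.

## 4 Global Convergence of DessiLBI

In this section gradients are exact.

**Assumption 1.** (a) $\mathcal L$ is bounded below and has a locally Lipschitz gradient. (b) $\Omega:\mathbb R^n\to\mathbb R$ is convex, and either $\Omega$ is $R$-Lipschitz or $\mathcal L$ has bounded level sets. In the second case, $R>0$ denotes a bound on the subgradients of $\Omega$ over the compact set $\{\bar{\mathcal L}\le\bar{\mathcal L}(P_0)\}$.

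**Remark 1.** Conditions (a)–(d) of Fu et al. (2020) imply Assumption 1, since a proper closed convex function whose subgradients are bounded on bounded sets is finite everywhere. Their condition (e) is the KL property of
$$F_\alpha(P,g)=\bar{\mathcal L}(P)+\alpha^{-1}\big(\Omega(\Gamma)+\Omega^*(g)-\langle\Gamma,g\rangle\big).$$
We use it only in part (ii) below.

**Theorem 1 (Global convergence with a rate).** *Let Assumption 1 hold. Use rule (C) and set $\tau=\tau_*$, or use rule (B) and set $\tau=\tau_0$.*

*(i) From every initialization, $\sum_k\eta_k=\infty$ and*
$$\sum_{k=0}^\infty\eta_k\,\psi_\tau\big(\|\nabla\mathcal L(W_k)\|\big)\le\frac{76\Delta}\rho .\tag{4}$$
*In particular, under (C) we have $\sum_k\|\nabla\mathcal L(W_k)\|^4<\infty$ and $W_k-\Gamma_k\to0$, and for every $\epsilon>0$,*
$$\#\{k:\|\nabla\mathcal L(W_k)\|\ge\epsilon\}\le\frac{76\Delta}{\rho\eta}\Big(\frac1{\epsilon^2}+\frac{\tau_*^2}{\epsilon^4}\Big).$$

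*(ii) Suppose also that each $F_{\alpha_k}$ is a KL function. Then either $\|W_k\|\to\infty$, or $(P_k)$ has finite length and converges to a point $(W^*,W^*)$ with $\nabla\mathcal L(W^*)=0$. In the second case $\sum_k\|\nabla\mathcal L(W_k)\|^2<\infty$. Bounded level sets exclude the first case.*

A global Lipschitz constant and bounded level sets both fail already for the two-layer loss $(w_2w_1-1)^2$. The following corollary needs neither.

**Corollary 1 (Deep networks).** *Consider a network of any depth with linear, sigmoid, tanh or softplus activations, and with the square, exponential, logistic or cross-entropy loss. Let $\Omega$ be the group Lasso and use rule (B). Then (4) and the alternative in Theorem 1(ii) hold with no further assumption. If a positive multiple of $\|W\|^2$ is added to the loss, the iterates always converge to a critical point.*

The range in (C) is smaller than the range $\eta<2/(L+1/\nu)$ stated by Fu et al. (2020), whose proof takes $L+1/\nu$ as the Lipschitz constant of $\nabla\bar{\mathcal L}$. The reduction is necessary.

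**Proposition 1 (Exact threshold).** *Let $n=1$, $\mathcal L(W)=\frac L2W^2$, $\Omega=\lambda|\cdot|$ and $U_0=\Gamma_0=0$. For every constant step $\eta>2/\Lambda$ and all sufficiently large $|W_0|$, we have $\|P_k\|\to\infty$.*

## 5 Stochastic Variants and Lower Bounds

### 5.1 Mini-Batches, Momentum and the Unsplit Iteration

Let $\mathbb E_k$ denote expectation conditional on the past at step $k$.

**Assumption 2.** $\mathcal L$ is bounded below and has an $L$-Lipschitz gradient. The penalty $\Omega$ is convex and $R$-Lipschitz. The noise satisfies $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^2\le\sigma^2$.

**DessiLBI with momentum** $\beta\in[0,1)$ replaces the update of $W$ in (1) by
$$m_{k+1}=\beta m_k+\nabla_W\bar{\mathcal L}(P_k)+\xi_k,\qquad W_{k+1}=W_k-\eta m_{k+1},\qquad m_0=0.$$

**Unsplit LBI**, called LinBreg by Bungert et al. (2022), is
$$U_{k+1}=U_k-\eta(\nabla\mathcal L(W_k)+\xi_k),\qquad W_k=\mathrm{Prox}_{\kappa\Omega}(U_k).$$
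For this method we put $\Delta=\mathcal L(W_0)-\inf\mathcal L$.

**Theorem 2 (Stochastic rates).** *Let Assumption 2 hold.*

*(i) For deterministic steps $0<\eta_k\le1/\Lambda$, iteration (1) satisfies*
$$\sum_{k<K}\eta_k\,\mathbb E\,\psi_{\tau_0}(\|\nabla\mathcal L(W_k)\|)\le152\Big(\Delta+\Lambda\sigma^2\sum_{k<K}\eta_k^2\Big).$$
*If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $\nabla\mathcal L(W_k)\to0$ almost surely.*

*(ii) There are $c_\beta,C_\beta>0$, depending only on $\beta$, such that DessiLBI with momentum and $\eta\le c_\beta/\Lambda$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\,\psi_{\tau_0}(\|\nabla\mathcal L(W_k)\|)\le C_\beta\Big(\frac\Delta{\eta K}+\Lambda\eta\sigma^2\Big).$$

*(iii) There is an absolute constant $C$ such that unsplit LBI with $\eta\le1/(16L)$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\,\psi_{\tau_1}(\|\nabla\mathcal L(W_k)\|)\le C\Big(\frac\Delta{\eta K}+L\eta\sigma^2+\frac{\sigma^2}K\Big).$$

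### 5.2 Sharpness of the Rates

**Theorem 3 (Lower bounds).** *There are absolute constants $c,c_0>0$ with the following property. Let $\Omega$ be any group Lasso with $n_g\ge5$. Fix positive $\kappa,\nu,L,\Delta,\epsilon$ and steps $\eta_0,\dots,\eta_{K-1}$ with*
$$\epsilon^2\le c\Delta\min\{L,1/\nu\},\qquad 0<\eta_k\le\min\{2/L,\nu/3\}.$$
*In each case below there is a loss with $L$-Lipschitz gradient, bounded level sets and $\mathcal L(0)-\inf\mathcal L\le\Delta$, on which iteration (1), started at zero, satisfies*
$$\|\nabla\mathcal L(W_k)\|\ge\epsilon\quad\text{for all }k<K.$$

*(i) Gradients are exact and $\psi_{\tau_*}(\epsilon)\sum_{k<K}\eta_k\le c\Delta$. The loss is then definable in an o-minimal structure, so it satisfies every assumption of Fu et al. (2020).*

*(ii) $\nu L\ge c_0$ and $K\psi_{\tau_*}(\epsilon)^2\le cL\Delta\sigma^2$. The conclusion then holds with probability one, for a noise that satisfies Assumption 2 and whose conditional law depends only on $W_k$.*

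**Corollary 2 (Complexity of DessiLBI).** *Let $\Omega$ and $\epsilon$ be as in Theorem 3. With exact gradients and a constant step $\eta\le1/(2\Lambda)$, the worst-case number of iterations needed to reach $\|\nabla\mathcal L\|<\epsilon$ is*
$$\Theta\Big(\frac\Delta\eta\Big(\frac1{\epsilon^2}+\frac{\kappa^2R^2\min\{L,1/\nu\}^2}{\epsilon^4}\Big)\Big).$$
*With stochastic gradients, $\nu L\ge c_0$, and the best schedule in the range of Theorem 3, the number needed to do so with probability at least $1/2$ is*
$$\Theta\Big(L\Delta\Big(\frac1{\epsilon^2}+\frac{\kappa^2R^2}{\nu^2\epsilon^4}\Big)+L\Delta\sigma^2\Big(\frac1{\epsilon^2}+\frac{\kappa^2R^2}{\nu^2\epsilon^4}\Big)^2\Big).$$
*The implied constants are absolute.*

*Proof.* The lower bounds follow from Theorem 3, using $\sum_{k<K}\eta_k\le2K/L$ for the first stochastic term. The deterministic upper bound is Theorem 1(i).

For the stochastic upper bound, write $\psi=\psi_{\tau_0}(\epsilon)$. Take $\eta=\min\{1/(2\Lambda),\psi/(608\Lambda\sigma^2)\}$ and $K\ge608\Delta/(\eta\psi)$. By Theorem 2(i), the expectation of $\psi_{\tau_0}(\|\nabla\mathcal L\|)$ at a uniformly chosen iterate is at most $\psi/2$. Markov's inequality finishes the proof. ∎

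**Remark 2.** Taking $\nu\ge\max\{1/L,\kappa R/\epsilon\}$ recovers the complexities of gradient descent and SGD. At fixed $\eta$, our bounds worsen with $\kappa$ and improve with $\nu$. This is consistent with the training curves reported by Fu et al. (2020).

**Remark 3.** DessiLBI is unsplit LBI applied to $\bar{\mathcal L}$, with a penalty on $\Gamma$ only. Moreover $\|\nabla\mathcal L\|\le\sqrt2\,\|\nabla\bar{\mathcal L}\|$. Theorem 3 with $\nu L=c_0$ therefore shows that the orders $\epsilon^{-4}$ and $\epsilon^{-8}$ given by Theorem 2(iii) are also sharp over convex Lipschitz penalties.

## 6 Conclusion

Following a sparse inverse scale space path squares the worst-case complexity of gradient training, once the target accuracy is below the scale $\kappa R\min\{L,1/\nu\}$. One Lyapunov function yields the rates for exact gradients, mini-batches and momentum. The lower bounds concern general smooth losses and predetermined steps without momentum, so particular architectures may be faster. Nonsmooth activations are not covered.

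## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Attouch, H., Bolte, J., Svaiter, B. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
- Benning, M., Betcke, M., Ehrhardt, M., Schönlieb, C.-B. Choose your path wisely: gradient descent in a Bregman distance framework. *SIAM J. Imaging Sci.*, 2021.
- Bolte, J., Daniilidis, A., Lewis, A., Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
- Bolte, J., Sabach, S., Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.
- Bungert, L., Roith, T., Tenbrinck, D., Burger, M. A Bregman learning framework for sparse neural networks. *JMLR*, 2022.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
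- Chen, H., Li, J., So, A. M.-C. Spurious stationarity and hardness results for mirror descent. Preprint, 2024.
- Drori, Y., Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Fatkhullin, I., He, N. Taming nonconvex stochastic mirror descent with general Bregman divergence. arXiv:2402.17722, 2024.
- Fu, Y., Liu, C., Li, D., Sun, X., Zeng, J., Yao, Y. DessiLBI: exploring structural sparsity of deep networks via differential inclusion paths. *ICML*, 2020.
- Fu, Y., Liu, C., Li, D., Zhong, Z., Sun, X., Zeng, J., Yao, Y. Exploring structural sparsity of deep networks via inverse scale spaces. *IEEE TPAMI*, 2023.
- Ghadimi, E., Feyzmahdavian, H., Johansson, M. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.
- Ghadimi, S., Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
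- Huang, C., Sun, X., Xiong, J., Yao, Y. Split LBI: an iterative regularization path with structural sparsity. *NIPS*, 2016.
- Lunk, Y., Scott, S., Bungert, L. Sparse training of neural networks based on multilevel mirror descent. arXiv:2602.03535, 2026.
- Osher, S., Burger, M., Goldfarb, D., Xu, J., Yin, W. An iterative regularization method for total variation-based image restoration. *Multiscale Model. Simul.*, 2005.
- Reimann, P. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 2002.
- Villani, C. *Hypocoercivity*. Mem. Amer. Math. Soc., 2009.
- Yin, W., Osher, S., Goldfarb, D., Darbon, J. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.*, 2008.
- Zhang, H., Zhang, L., Yang, H.-X. Revisiting linearized Bregman iterations under Lipschitz-like convexity condition. arXiv:2203.02109, 2022.
- Zhang, S., He, N. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781, 2018.

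# Appendix

## A Proof of Theorem 1

Put
$$z_k=\frac{W_k-\Gamma_k}\nu,\quad a_k=\nabla\mathcal L(W_k)+z_k,\quad d_k=\frac{\Gamma_{k+1}-\Gamma_k}{\eta_k},\quad M_k^2=\|a_k\|^2+\|d_k\|^2 .$$
Then $\nabla\bar{\mathcal L}(P_k)=(a_k,-z_k)$, and (1) gives
$$h_{k+1}-h_k=\eta_k(z_k-d_k),\qquad z_{k+1}-z_k=-\frac{\eta_k}\nu(a_k+d_k+\xi_k).\tag{5}$$
By monotonicity of $\partial\Omega$,
$$\eta_k\langle z_k,d_k\rangle-\eta_k\|d_k\|^2=\alpha_k^{-1}\langle g_{k+1}-g_k,\Gamma_{k+1}-\Gamma_k\rangle\ge0 .\tag{6}$$
Hence $\|d_k\|\le\|z_k\|$. With exact gradients, it follows that
$$\|P_{k+1}-P_k\|=\eta_kM_k\le\nu\|\nabla\bar{\mathcal L}(P_k)\|.$$

The same bound holds for each trial step of (B). While $P_k$ lies in a fixed bounded set, all trial points therefore lie in a fixed ball, on which $\nabla\bar{\mathcal L}$ is Lipschitz. So (B) terminates, and on each bounded set it selects its steps from a finite set of positive values.

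### A.1 Kurdyka–Łojasiewicz Property and Proof of Corollary 1

A proper lower semicontinuous function $F$ has the KL property at $\bar u$ if
$$\varphi'(F(u)-F(\bar u))\,\mathrm{dist}(0,\partial F(u))\ge1\tag{7}$$
for all $u$ near $\bar u$ with $F(u)-F(\bar u)$ positive and small. Here $\partial F$ is the limiting subdifferential, and $\varphi$ is some continuous concave function with $\varphi(0)=0$ that has a positive continuous derivative away from $0$. A KL function has this property on all of $\mathrm{dom}\,\partial F$. We use two published facts.

- If $F$ is constant on a compact set and has the KL property at each of its points, then one $\varphi$ works on a neighborhood of that set (Bolte et al., 2014, Lemma 6).
- A proper lower semicontinuous function definable in an o-minimal structure is a KL function (Bolte et al., 2007).

*Proof of Corollary 1.* The loss is smooth, nonnegative and definable in the o-minimal structure $\mathbb R_{\exp}$. The group Lasso is Lipschitz and semialgebraic, and its conjugate is the indicator function of a product of balls. Thus Assumption 1 holds and every $F_\alpha$ is definable. Adding a positive multiple of $\|W\|^2$ makes the level sets bounded. ∎

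### A.2 Proof of Theorem 1

The proof uses three lemmas, proved in A.3 and A.4. Lemmas 1 and 3 adapt estimates of Benning et al. (2021) and Fu et al. (2020) to variable steps. Lemma 2 is the new ingredient. Write $\Phi_{k+1}=F_{\alpha_k}(P_{k+1},g_k)$.

**Lemma 1.** $\bar{\mathcal L}(P_{k+1})\le\Phi_{k+1}\le\bar{\mathcal L}(P_k)-\rho\eta_kM_k^2$.

**Lemma 2.** *There are numbers $E_k\ge0$ with $E_0\le\frac{19}{18}\Delta$ and $E_{k+1}\le E_k-\frac{\rho\eta_k}{72}\psi_\tau(\|\nabla\mathcal L(W_k)\|)$.*

**Lemma 3.** *For each bounded set there is $C$ such that $\mathrm{dist}(0,\partial F_{\alpha_k}(P_{k+1},g_k))\le C\|P_{k+1}-P_k\|$ whenever $P_k$ lies in that set.*

*Part (i).* Summing Lemma 2 gives (4). Lemma 1 gives $\sum\eta_kM_k^2<\infty$. If $\sum\eta_k$ were finite, Cauchy–Schwarz would give $\sum\eta_kM_k<\infty$. The iterates would then be bounded and the steps bounded below, a contradiction.

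Whenever the steps are bounded below, these two sums show that $\nabla\mathcal L(W_k)\to0$ and $a_k\to0$, and hence $z_k\to0$. The remaining claims follow from the form of $\psi_\tau$.

*Part (ii).* Suppose $\|W_k\|\not\to\infty$. Since $\|W_k-\Gamma_k\|^2\le2\nu\Delta$, the sequence $(P_k)$ has a cluster point $P^*$. Let $\delta_k=\|P_{k+1}-P_k\|$. By Lemma 1, $\Phi_k$ decreases to $\Phi^*=\bar{\mathcal L}(P^*)$, and
$$\Phi_k-\Phi_{k+1}\ge\rho\delta_k^2/\nu .$$
In particular $\delta_k\to0$. If some $\Phi_k$ equals $\Phi^*$, then $(P_k)$ is eventually constant. Otherwise we follow the argument of Attouch et al. (2013).

Every $F_\alpha$ equals $\Phi^*$ on the compact set $\{P^*\}\times\partial\Omega(\Gamma^*)$. Only finitely many steps are used near $P^*$. Adding their functions $\varphi$ gives one $\varphi$ for which (7) holds near this set for all of them.

If $k$ is large and $P_k$ is close to $P^*$, then $P_{k-1}$ is also close to $P^*$. By upper semicontinuity of $\partial\Omega$, the point $g_{k-1}$ is then close to $\partial\Omega(\Gamma^*)$. Set $\varphi_k=\varphi(\Phi_k-\Phi^*)$. Concavity, (7) and Lemma 3 now give $\varepsilon,C>0$ such that, for large $k$ with $\|P_k-P^*\|\le\varepsilon$,
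$$\delta_k^2\le C\delta_{k-1}(\varphi_k-\varphi_{k+1}),\qquad\text{and hence}\qquad2\delta_k\le\delta_{k-1}+C(\varphi_k-\varphi_{k+1}).$$
Choose a large $j$ with $\|P_j-P^*\|+\delta_{j-1}+C\varphi_j<\varepsilon$. By induction, all later iterates stay within $\varepsilon$ of $P^*$, and $\sum_{k\ge j}\delta_k\le\delta_{j-1}+C\varphi_j$.

Thus $(P_k)$ has finite length and converges. Its steps are bounded below, so the proof of (i) gives $\Gamma^*=W^*$ and $\nabla\mathcal L(W^*)=0$.

Finally, (5), the bound $\|h_k\|\le\kappa R$ and summation by parts give
$$\sum_k\eta_k\|z_k\|^2\le\Big(2\kappa R+\sum_k\|\Gamma_{k+1}-\Gamma_k\|\Big)\sup_k\|z_k\|+\kappa R\sum_k\|z_{k+1}-z_k\|<\infty .$$
Since $\nabla\mathcal L(W_k)=a_k-z_k$, the gradients are square summable. The last assertion of (ii) follows from Lemma 1. ∎

### A.3 Sufficient Descent along the Lyapunov Functions

*Proof of Lemma 1.* Since $g_k\in\partial\Omega(\Gamma_k)$,
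$$\alpha_k\big(\Phi_{k+1}-\bar{\mathcal L}(P_{k+1})\big)=\Omega(\Gamma_{k+1})-\Omega(\Gamma_k)-\langle g_k,\Gamma_{k+1}-\Gamma_k\rangle.$$
By convexity, this lies between $0$ and $\langle g_{k+1}-g_k,\Gamma_{k+1}-\Gamma_k\rangle$. Substituting (6) into (2) finishes the proof. ∎

The next lemma is used in all our upper bounds.

**Lemma 4 (Cross term).** *Let $r,\mu,\eta>0$ and $\tau=r\mu$, and write $\psi=\psi_\tau$, $\chi=\chi_\tau$. Let $z,e,w,h,h^+$ be fixed vectors with $\|h\|,\|h^+\|\le r$. Suppose that*
$$h^+=h+\eta(z+e),\qquad z^+=z+\mu\eta(w+\xi),$$
*where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. Then $|\langle h,\chi(z)\rangle|\le\|z\|^2/(2\mu)$, and*
$$\mathbb E\langle h^+,\chi(z^+)\rangle-\langle h,\chi(z)\rangle\ge\frac\eta2\psi(\|z\|)-\frac\eta2(\|e\|+3\|w\|)^2-2\mu\eta^2(\|w\|^2+\sigma^2).$$
*Moreover, for all vectors $z,u$,*
$$\psi(\|z+u\|)\le2\psi(\|z\|)+4\|u\|^2.\tag{8}$$

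*Proof.* Let $q=\|z\|^2/(\|z\|^2+\tau^2)$, and abbreviate $\psi(\|z\|)$ by $\psi$. Direct computation gives
$$\langle z,\chi(z)\rangle=\psi,\qquad\|\chi(z)\|\le\min\Big\{\sqrt\psi,\frac{\|z\|^2}{2\tau}\Big\},\qquad\|D\chi(z)\|=q+2q(1-q)\le\frac{3\sqrt\psi}\tau .$$
This proves the first claim.

For $\tau=1$ we have $\chi(z)=z-z/(1+\|z\|^2)$. Its second derivative along a unit vector has norm at most
$$\frac{6\|z\|}{(1+\|z\|^2)^2}+\frac{8\|z\|^3}{(1+\|z\|^2)^3}\le4.$$
By scaling, $\|\chi(z+u)-\chi(z)-D\chi(z)u\|\le2\|u\|^2/\tau$. Therefore
$$\begin{aligned}\langle h^+-h,\chi(z)\rangle&\ge\eta\psi-\eta\|e\|\sqrt\psi,\\ \mathbb E\langle h^+,\chi(z^+)-\chi(z)\rangle&\ge-3\eta\|w\|\sqrt\psi-2\mu\eta^2(\|w\|^2+\sigma^2).\end{aligned}$$
Adding these and applying Young's inequality proves the second claim.

The derivative of $\sqrt\psi$ with respect to $\|z\|$ is $\sqrt q\,(2-q)\le\sqrt2$, which gives (8). ∎

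*Proof of Lemma 2.* We include the noise for later use. Suppose that $\eta_k\le\nu$ and
$$\mathbb E_k\bar{\mathcal L}(P_{k+1})\le\bar{\mathcal L}(P_k)-\rho\eta_kM_k^2+\tfrac12\Lambda\eta_k^2\sigma^2 .\tag{9}$$
With exact gradients this is Lemma 1, and all terms containing $\sigma$ are absent.

The update of $U$ has no noise, so $h_{k+1}$ and $d_k$ are determined by the past at step $k$. By (5), Lemma 4 applies with $r=\kappa R$, $\mu=1/\nu$, $z=z_k$, $e=-d_k$ and $w=-(a_k+d_k)$. We have $\|e\|+3\|w\|\le5M_k$ and $2\mu\eta_k\|w\|^2\le4M_k^2$. So the cross term increases in conditional mean by at least
$$\tfrac12\eta_k\psi_{\tau_0}(\|z_k\|)-17\eta_kM_k^2-2\eta_k^2\sigma^2/\nu .$$
With $E_k$ as in (3), this and (9) give
$$\mathbb E_kE_{k+1}\le E_k-\frac{\rho\eta_k}{36}\big(\psi_{\tau_0}(\|z_k\|)+2M_k^2\big)+\Lambda\eta_k^2\sigma^2 .\tag{10}$$
By (8), the bracket is at least $\frac12\psi_{\tau_0}(\|\nabla\mathcal L(W_k)\|)$. Also,
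$$|\langle h_k,\chi_{\tau_0}(z_k)\rangle|\le\nu\|z_k\|^2/2\le\bar{\mathcal L}(P_k)-\inf\mathcal L.$$
Hence $E_k\ge0$ and $E_0\le\frac{19}{18}\Delta$. This proves the lemma for $\tau_0$.

Under (C) with exact gradients, it remains to treat $\tau_1$. Replace the cross term by $\langle h_k,\chi_{\tau_1}(-\nabla\mathcal L(W_k))\rangle$. Lemma 4 applies with $\mu=L$, $z=-\nabla\mathcal L(W_k)$, $e=a_k-d_k$, and some $w$ with $\|w\|\le\|a_k\|$. Since $L\eta\le2$, we again have $\|e\|+3\|w\|\le5M_k$ and $2\mu\eta\|w\|^2\le4M_k^2$. The new cross term is bounded in absolute value by $\|\nabla\mathcal L(W_k)\|^2/(2L)\le\mathcal L(W_k)-\inf\mathcal L$. The same calculation completes the proof. ∎

### A.4 Relative Error Property

*Proof of Lemma 3.* We have $g_{k+1}\in\partial\Omega(\Gamma_{k+1})$ and $\Gamma_k\in\partial\Omega^*(g_k)$. By (1) and (5), the set $\partial F_{\alpha_k}(P_{k+1},g_k)$ therefore contains
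$$\Big(\nabla\bar{\mathcal L}(P_{k+1})-\nabla\bar{\mathcal L}(P_k)-\frac{P_{k+1}-P_k}{\eta_k},\ \frac{\Gamma_k-\Gamma_{k+1}}{\alpha_k}\Big).$$
On bounded sets, $\nabla\bar{\mathcal L}$ is Lipschitz and the steps are bounded below. ∎

### A.5 Proof of Proposition 1

Let $Q_k=(W_k,U_k)=P_k+(0,h_k)$, so that $Q_{k+1}=Q_k-\eta\mathbf HP_k$. Let $e$ be a unit eigenvector of $\mathbf H$ for $\Lambda$, and set $q_k=\langle e,Q_k\rangle$. Since $|h_k|\le\kappa\lambda$,
$$|q_{k+1}|\ge(\eta\Lambda-1)|q_k|-\eta\Lambda\kappa\lambda .$$
Thus $|q_k|\to\infty$ whenever $|q_0|>\eta\Lambda\kappa\lambda/(\eta\Lambda-2)$. The first entry of $e$ is nonzero, so this holds for large $|W_0|$. As $h_k$ is bounded, $\|P_k\|\to\infty$. ∎

## B Proof of Theorem 2

The updates are Lipschitz in the state and the noise, so all iterates have finite second moments.

### B.1 Mini-Batch DessiLBI

The descent lemma and (6) give (9) with $\rho=1/2$. Taking expectations in (10) and summing proves the inequality in (i).

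Now let $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. By (10), the sums $\sum\eta_kM_k^2$ and $\sum\eta_k\psi_{\tau_0}(\|\nabla\mathcal L(W_k)\|)$ are almost surely finite. The martingale $\sum\eta_k\xi_k$ converges almost surely.

Consider the window that starts at $k$ and ends as soon as its steps sum to at least $1$. By Cauchy–Schwarz, the oscillation of $W$ over this window tends to zero as $k\to\infty$. If $\|\nabla\mathcal L(W_k)\|\ge2\epsilon$ infinitely often, then infinitely many disjoint windows each contribute at least $\psi_{\tau_0}(\epsilon)$ to the second sum. This is impossible. ∎

### B.2 DessiLBI with Momentum

Here constants depend only on $\beta$. Put $q=1/(1-\beta)$. We use the standard auxiliary sequence $Y_k=W_k-q\beta\eta m_k$ (Ghadimi et al., 2015).

Define $a_k,z_k,M_k$ at $(Y_k,\Gamma_k)$ instead of $P_k$, and let $\delta_k=\Lambda q\eta\|m_k\|$. Then $Y_0=W_0$ and
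$$Y_{k+1}-Y_k=-q\eta(a_k+b_k+\xi_k),\qquad h_{k+1}-h_k=\eta(z_k+b_k'-d_k),$$
where $b_k=\nabla_W\bar{\mathcal L}(P_k)-a_k$ and $b_k'=(W_k-Y_k)/\nu$. Both errors are determined by the past and have norm at most $\delta_k$.

Monotonicity gives $\langle z_k,d_k\rangle\ge\|d_k\|^2-\delta_k\|d_k\|$. For $\Lambda q\eta\le1/4$, the descent lemma and Young's inequality yield
$$\mathbb E_k\bar{\mathcal L}(Y_{k+1},\Gamma_{k+1})\le\bar{\mathcal L}(Y_k,\Gamma_k)-\tfrac12\eta M_k^2+C\eta\delta_k^2+C\Lambda\eta^2\sigma^2 .$$
Apply Lemma 4 with $\mu=1/\nu$, $e=b_k'-d_k$, $w=-q(a_k+b_k)-d_k$ and noise $-q\xi_k$. The cross term increases in conditional mean by at least
$$\tfrac12\eta\psi_{\tau_0}(\|z_k\|)-C\eta(M_k^2+\delta_k^2)-C\Lambda\eta^2\sigma^2.$$
Use (3) at $(Y_k,\Gamma_k)$, with a small constant in place of $\rho/18$. Summing gives
$$\sum_{k<K}\mathbb E\big[M_k^2+\psi_{\tau_0}(\|z_k\|)\big]\le C\Big(\frac\Delta\eta+K\Lambda\eta\sigma^2+\sum_{k<K}\mathbb E\delta_k^2\Big).$$
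Since $m_k=\sum_{j<k}\beta^{k-1-j}(a_j+b_j+\xi_j)$, Young's convolution inequality gives
$$\sum_{k<K}\mathbb E\delta_k^2\le C\Lambda^2\eta^2\sum_{k<K}\mathbb E\big[M_k^2+\delta_k^2+\sigma^2\big].$$
For small $\Lambda\eta$, these two inequalities bound both left sides by $C(\Delta/\eta+K\Lambda\eta\sigma^2)$. Finally $\nabla\mathcal L(W_k)=-z_k+a_k+b_k-b_k'$, so (8) proves (ii). ∎

### B.3 The Unsplit Iteration

The noise now passes through the proximal map, so we argue pathwise over windows. Let $J=\lfloor1/(16L\eta)\rfloor$ and $T=J\eta$. Then $1/32\le LT\le1/16$.

For a window starting at $k$, set $G=\nabla\mathcal L(W_k)$ and
$$N=\max_{j\le J}\Big\|\eta\sum_{i<j}\xi_{k+i}\Big\|,\quad D=\max_{j\le J}\|W_{k+j}-W_k\|,\quad S=\langle U_{k+J}-U_k,W_{k+J}-W_k\rangle .$$
Firm nonexpansiveness gives $S\ge\|W_{k+J}-W_k\|^2$. For $j\le J$,
$$U_{k+j}=U_k-j\eta G+r_j,\qquad\|r_j\|\le\bar r:=D/16+N .$$

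The proximal map is the gradient of a convex function $\Theta$, and it is $1$-Lipschitz. Put
$$B(U)=\Theta(U)-\Theta(U_k)-\langle W_k,U-U_k\rangle.$$
This function is convex and nonnegative, vanishes at $U_k$, and satisfies $\|\nabla B\|\le\sqrt{2B}$. Hence $\sqrt{2B}$ is $1$-Lipschitz and nondecreasing along rays from $U_k$. Convexity also gives $B(U_{k+J})\le S$. Therefore
$$\|W_{k+j}-W_k\|\le\sqrt{2B(U_{k+j})}\le\sqrt{2B(U_k-TG)}+\bar r\le\sqrt{2S}+2\bar r .$$
It follows that $D\le2\sqrt S+3N$ and $\bar r\le\sqrt S/8+2N$. The descent lemma now gives
$$\mathcal L(W_{k+J})-\mathcal L(W_k)\le\frac{-S+\bar r\sqrt S}T+\frac{LS}2\le-\frac S{2T}+\frac{4N^2}T .$$

Let $h_k=U_k-W_k$. Apply Lemma 4 without noise, with step $T$, $\mu=L$, $z=-G$, $e=(r_J-W_{k+J}+W_k)/T$ and $\|w\|\le\sqrt S/T$. The cross term increases by at least $\frac T2\psi_{\tau_1}(\|G\|)-C(S+N^2)/T$.

For a small absolute constant $c_1$, define
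$$E_k=\mathcal L(W_k)-\inf\mathcal L-c_1\langle h_k,\chi_{\tau_1}(-\nabla\mathcal L(W_k))\rangle.$$
Then $E_k\ge0$ and $E_0\le2\Delta$, and the preceding estimates give
$$T\psi_{\tau_1}(\|G\|)+S/T\le C\big(E_k-E_{k+J}\big)+C'N^2/T.$$
By (8),
$$\sum_{j<J}\eta\,\psi_{\tau_1}(\|\nabla\mathcal L(W_{k+j})\|)\le2T\psi_{\tau_1}(\|G\|)+4TL^2D^2\le C\Big(T\psi_{\tau_1}(\|G\|)+\frac{S+N^2}T\Big).$$
Doob's inequality gives $\mathbb EN^2/T\le4\eta\sigma^2$. Summing over the $\lceil K/J\rceil\le1+32L\eta K$ windows proves (iii). ∎

## C Proof of Theorem 3

The construction has three parts. A *clock* coordinate $s$ moves at a speed $v$ of order $\sqrt{\psi_{\tau_*}(\epsilon)}$, and consumes loss at rate $v^2$. It steers a planar *rotor* $x$, on which the gradient has norm $\epsilon$ but turns before the dual variable reaches its threshold. In the stochastic case, a *ratchet* coordinate $y$ uses the noise to replace the consumed loss.

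Below, $C$ denotes absolute constants.

### C.1 Normalization

Choose five disjoint collections of $\lfloor n_g/5\rfloor$ groups. For each collection, choose a unit vector supported on it with equal norm on its groups. The proximal map preserves the span of these five vectors. In this basis it is coordinatewise soft thresholding at level
$$r=\kappa\lambda\sqrt{\lfloor n_g/5\rfloor}\in[\kappa R/3,\kappa R].$$
It suffices to construct the loss and the noise on this span, and to compose the loss with the orthogonal projection.

Measure parameters in units of $r$, steps in units of $\nu$, and loss in units of $r^2/\nu$. The hypotheses are invariant under this change. We may thus assume that $\nu=1$, that the threshold is $1$, and that
$$\eta_k\le\min\{2/L,1/3\},\qquad\min\{L,1\}\le\tau_*\le3\min\{L,1\}.$$

Let $t_k=\sum_{j<k}\eta_j$. The *duration* of a set of steps is the sum of their sizes. For a number $\mu\in(0,1]$ fixed in C.3, put
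$$b=128\epsilon,\qquad v=\min\{b,b^2/\mu\},\qquad T_1=13+\frac2b+\frac b{\mu v}.$$

### C.2 The Clock

Let $f(s)=4v+(b-\mu s)_+$. Let $(s_k,\gamma_k,U_k)$ be scalar DessiLBI, started at zero, for the loss $-\int_0^sf$. With $z_k=s_k-\gamma_k$ and $u_k=f(s_k)-z_k$, it reads
$$s_{k+1}=s_k+\eta_ku_k,\qquad U_{k+1}=U_k+\eta_kz_k .$$

**Lemma 5.** *For all $k$, we have $u_k\ge0$ and $s_k\le6b/\mu+4vt_k$. If $t_k\ge T_1$, then $v\le u_k\le4v$.*

*Proof.* Suppose $u_k,z_k\ge0$. Then $0\le\gamma_{k+1}-\gamma_k\le\eta_kz_k$. Since $f$ is $1$-Lipschitz,
$$z_{k+1}\ge(1-\eta_k)z_k,\qquad u_{k+1}\ge(1-2\eta_k)u_k+\gamma_{k+1}-\gamma_k .\tag{11}$$
By induction, $u_k,z_k\ge0$ for all $k$. Hence $u_k\le f(s_k)\le5b$, and $u_k\le4v$ once $s_k\ge b/\mu$. This gives the bound on $s_k$.

While $U_k<1$, we have $s_k=z_k\le f(s_k)$. Thus $2f(s_k)\ge f(s_k)+\mu s_k\ge b$, and
$$bt_k/2\le\sum_{j<k}\eta_jf(s_j)=s_k+U_k\le5b+1 .$$
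So $U_k\ge1$ whenever $t_k>10+2/b$. From then on $\gamma_{k+1}-\gamma_k=\eta_kz_k$, and (11) gives
$$u_{k+1}\ge(1-3\eta_k)u_k+4v\eta_k.$$
Consequently $u_k\ge\frac43v(1-e^{-3})\ge v$ for $t_k\ge12+2/b$. It follows that $s_k\ge b/\mu$ for $t_k\ge T_1$. ∎

### C.3 The Rotor

We construct functions $p,\phi:\mathbb R\to\mathbb R^2$ and points $x_k\in\mathbb R^2$. If $b>\mu$, then $f\ge4b\ge\epsilon$, and we take $p$, $\phi$ and all $x_k$ to be zero.

Suppose $b\le\mu$. Put $T_0=1/(8\epsilon)=16/b$, so that $T_0\ge\max\{T_1,16\}$. Divide the steps into epochs starting at $0=k_0<k_1<\cdots$. Each epoch ends as soon as its duration reaches $T_0$, and the last one may be incomplete. All durations are at most $2T_0$.

**The force.** Set $p(s)=(\epsilon,0)$ until $s_{k_1}$, and write $S_k=\sum_{j<k}\eta_jp(s_j)$. For $i\ge1$, rotate $p$ on the interval $[s_{k_i},s_{k_i}+\epsilon/\mu]$ to the value $-\epsilon S_{k_i}/\|S_{k_i}\|$. Hold this value until the next rotation. If $S_{k_i}=0$, do not rotate.

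Each rotation is by at most half a turn, and its angle follows a rescaled copy of one fixed $C^2$ piecewise polynomial transition. Thus
$$\|p\|=\epsilon,\qquad\|p'\|\le C\mu,\qquad\|p''\|\le C\mu^2/\epsilon .$$
By Lemma 5, a rotation has duration at most $\epsilon/(\mu v)+1/3\le T_0/2$. For a complete epoch of duration $T$, the steps taken during the rotation therefore contribute an error of at most $\epsilon T$ to $S$. Since $\epsilon T\le1/4$,
$$\|S_{k_{i+1}}\|\le\big|\,\|S_{k_i}\|-\epsilon T\,\big|+\epsilon T\le\max\{\|S_{k_i}\|,1/2\}.$$
Hence $\|S_{k_i}\|\le1/2$ for all $i$, and $\|S_k\|\le3/4$ for all $k$.

**The trajectory.** Define $x_0=0$ and $x_{k+1}=(1-\eta_k)x_k+\eta_kp(s_k)$. Then $\|x_k\|\le\epsilon$ and
$$\Big\|\sum_{j<k}\eta_jx_j\Big\|=\|S_k-x_k\|<1 .\tag{12}$$
The lag $e_k=p(s_k)-x_k$ satisfies
$$e_{k+1}=(1-\eta_k)e_k+p(s_{k+1})-p(s_k).$$
After the first epoch, $\|e_{k_1}\|\le\epsilon\exp(-T_0)\le8\epsilon^2\le v$. From then on $\|p(s_{k+1})-p(s_k)\|\le Cv\eta_k$, so $\|e_k\|\le Cv$.

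Let $\phi$ interpolate the points $(s_k,x_k)$ linearly for $k_1\le k\le K$, and be constant outside their range. If the first epoch is incomplete, $p$ is constant and we take $\phi=0$. The slopes of $\phi$ are $e_k/u_k$, so $\|\phi\|\le\epsilon$ and $\|\phi'\|\le C$. On $[s_{k_1},s_K]$ we have $\|\phi-p\|\le Cv$, and before $s_{k_1}$ we have $p'=0$. Since $\langle p',p\rangle=0$,
$$|\langle p',\phi\rangle|\le Cv\quad\text{on }[0,s_K].\tag{13}$$

**The loss.** Fix a $C^2$ piecewise polynomial function that is the identity on $[-2,2]$ and is constant on each side of $[-3,3]$. Apply it coordinatewise at scale $\epsilon/\mu$. This gives a map $\pi$ with $\pi(x)=x$ for $\|x\|\le2\epsilon$, and
$$\|\pi\|\le C\epsilon/\mu,\qquad\|D\pi\|\le C,\qquad\|D^2\pi\|\le C\mu/\epsilon.$$
In both cases $b>\mu$ and $b\le\mu$, define
$$\mathcal L_1(s,x)=\mathcal G(s)-\langle p(s),\pi(x)\rangle,\qquad\mathcal G(s)=\int_0^s\big(\langle p',\phi\rangle-f\big).$$
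By the derivative bounds above, the Lipschitz constants of the gradients of the two terms sum to at most $C_1\mu$, for an absolute $C_1\ge1$. We now fix $\mu=\min\{1,L/(3C_1)\}$. Then $\mu$ and $\tau_*$ agree up to absolute factors, so $v^2\le C\psi_{\tau_*}(\epsilon)$.

By construction,
$$\nabla\mathcal L_1(s_k,x_k)=-\big(f(s_k),p(s_k)\big).$$
By (12), the dual variable of $x$ stays below the threshold, so the $x$-part of $\Gamma_k$ stays zero. Induction shows that DessiLBI on $\mathcal L_1$ produces exactly $(s_k,x_k)$. Each of these points has gradient norm at least $\epsilon$.

Finally, Lemma 5 and (13) give an absolute $C_2$ with
$$\mathcal G(s)\ge-Cb^2/\mu-C_2v^2t_k\qquad\text{for }s\in[s_k,s_{k+1}],\ k<K.\tag{14}$$

### C.4 Proof of Part (i)

For $s>s_K$, replace $\mathcal G$ by its tangent parabola at $s_K$ with second derivative $\mu$. Since $|\mathcal G'(s_K)|\le Cb$, this parabola descends by at most $Cb^2/\mu$. We also have $\mathcal G\ge0$ for $s\le0$, and $|\langle p,\pi\rangle|\le C\epsilon^2/\mu$ everywhere.

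On the full parameter space, add $\frac L6\mathrm{dist}(W,\mathcal B)^2$, where $\mathcal B$ is a ball containing the iterates. Neither change affects the trajectory. The resulting loss has an $L$-Lipschitz gradient and bounded level sets. By (14),
$$\mathcal L(0)-\inf\mathcal L\le C\epsilon^2/\mu+C\psi_{\tau_*}(\epsilon)\,t_K\le\Delta$$
when $c$ is small. The loss is built from finitely many semialgebraic functions and analytic functions restricted to compact intervals. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. ∎

### C.5 The Ratchet and Proof of Part (ii)

Let $N\ge2$ be a large absolute integer, fixed below. Until then, constants $C$ do not depend on $N$. Take $c_0=\max\{3C_1,N^3\}$, so that $\mu=1$. Put
$$\theta=N^2/L,\qquad\ell=Nv\theta,\qquad A_0=C_2Nv^2\theta .$$
Then $\eta_k\le\theta$ and $N\theta\le1$.

**Cycles.** Starting at the first index with $t_k\ge T_1$, divide the steps into blocks. Each block ends as soon as its duration reaches $\theta$, so its duration is at most $2\theta$. Group the blocks into cycles of $N$ blocks.

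Call a complete cycle *good* if its first block satisfies $\sigma^2\sum\eta_k^2\ge2\ell^2$, and *bad* otherwise. By Cauchy–Schwarz, the first block of a bad cycle has at least $\sigma^2\theta^2/(2\ell^2)$ steps. Hence
$$\#\{\text{bad cycles}\}\le2N^2v^2K/\sigma^2 .\tag{15}$$

**The potential.** Let $\omega$ be a smooth $\ell$-periodic function, rescaled from a fixed one, with $|\omega|\le1$. We require $\omega=1$ within distance $\ell/8$ of $\ell\mathbb Z$, and $\omega=-1$ within distance $\ell/8$ of $\ell/2+\ell\mathbb Z$.

Let $A(s)$ start at the value $A_0$. In each good cycle, let it pass monotonically from $\pm A_0$ to $\mp A_0$ on $[s_j,s_j+v\theta]$, where $j$ is the first index of the second block. Use a rescaled fixed $C^2$ transition, and keep $A$ constant elsewhere. By Lemma 5, the clock crosses this interval during the second block.

Add to $\mathcal L_1$ the function
$$H(s,y)=A(s)\omega(y)+\int_0^s|A'| .$$
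We have $|A'|\le CNv$, $|A''|\le CN/\theta$ and $|A\omega'|\le Cv$. The terms $|A'\omega'|$ and $|A\omega''|$ are at most $C/\theta$. So $\nabla H$ has Lipschitz constant at most $CN/\theta=CL/N$, which is at most $L/3$ for large $N$.

**The noise.** Noise acts on $y$ only in the first block of a good cycle. Choose the target lattice $\ell\mathbb Z$ if $A$ is about to decrease, and $\ell/2+\ell\mathbb Z$ otherwise. At the first index $i$ of the block, write $y_i=y^-+X_i$, with $y^-$ in that lattice and $0\le X_i<\ell$.

Put $w_k=\eta_k^2/\sum_j\eta_j^2$, where the sum runs over the block. Define a martingale $X$ on the block as follows. If $X_k=\ell$, it stays there. Otherwise it moves to $X_k-w_kX_i$ or to $\ell$, with the probabilities that preserve its mean.

This martingale ends in $\{0,\ell\}$, and its total variation is at most $2\ell$. The conditional variance of each increment is
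$$w_kX_i(\ell-X_k)\le w_k\ell^2\le\eta_k^2\sigma^2/2.$$
Set $\xi_k^y=-(X_{k+1}-X_k)/\eta_k$. This noise has conditional mean zero and variance at most $\sigma^2/2$.

**The clock is unaffected.** Let $\zeta_k=y_k-\Gamma_k^y$. Then
$$y_{k+1}=y_k-\eta_k\big(A(s_k)\omega'(y_k)+\zeta_k+\xi^y_k\big).$$
Soft thresholding gives $\Gamma^y_{k+1}-\Gamma^y_k=\vartheta_k\eta_k\zeta_k$ for some $\vartheta_k\in[0,1]$. Therefore
$$|\zeta_{k+1}|\le(1-\eta_k)|\zeta_k|+Cv\eta_k+\eta_k|\xi_k^y| .$$
Each cycle contributes at most $2\ell$ through the last term, and each complete cycle damps earlier contributions by a factor of at most $e^{-N\theta}$. So, along every sample path,
$$|\zeta_k|\le Cv+2\ell\Big(2+\frac1{N\theta}\Big)\le Cv .$$

Over the first two blocks of a cycle, the displacement of $y$ not caused by noise is thus at most $Cv\theta=C\ell/N$. Fix $N$ so large that this is at most $\ell/8$ and that the bound on $\nabla H$ holds.

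Throughout the second block of a good cycle, $y_k$ is now within $\ell/8$ of the target lattice. At all other steps $A'(s_k)=0$. In both cases
$$\partial_sH(s_k,y_k)=A'(s_k)\omega(y_k)+|A'(s_k)|=0 .$$
Hence $(s_k,x_k)$ is the trajectory of C.3 on every sample path, and the gradient norm is always at least $\epsilon$.

**The loss budget.** Each cycle costs at most $C_2v^2\cdot2N\theta=2A_0$ in (14). Each good cycle adds $2A_0$ to $\int|A'|$. The time before the first cycle costs at most $C_2v^2(T_1+1)\le Cb^2$, because $v\le\min\{b,b^2\}$.

Now $A_0\le Cv^2/L\le Cb^2$. By (15), for $0\le s\le s_K$,
$$\mathcal G(s)+\int_0^s|A'|\ge-Cb^2-2A_0\big(1+\#\{\text{bad cycles}\}\big)\ge-Cb^2-\frac{Cv^4K}{L\sigma^2}.$$
The derivative of the left side is bounded by $Cb$ in absolute value. Continue this function by its tangent parabola beyond $s_K$, and add the distance term, as in C.4. Since $|A\omega|\le A_0$, we obtain
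$$\mathcal L(0)-\inf\mathcal L\le C\epsilon^2+\frac{C\psi_{\tau_*}(\epsilon)^2K}{L\sigma^2}\le\Delta$$
when $c$ is small.

**Removing the dependence on history.** The fifth coordinate is still unused. Give it the noise $c_1\xi^y_k+c_2\varsigma_k$, where $\varsigma_k$ is an independent fair sign. Take $(c_1,c_2)$ small enough that the added variance is at most $\sigma^2/2$.

There are finitely many histories. Choose $(c_1,c_2)$ separately for each one, in order of length. By avoiding finitely many lines at each choice, we ensure that distinct histories lead to distinct values of the fifth coordinate. Take $\mathcal B$ to contain all the resulting iterates, so that the other coordinates are unaffected.

The point $W_k$ now determines the history, and hence the conditional law of $\xi_k$. At all other points, let the gradient be exact. ∎
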